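# How Much Higher-Order Information Do Singular Statistical Models Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular statistical models, fixed step-size gradient descent needs polynomially many passes over $n$ samples to reach the final statistical radius. Ren, Zhuo, Sanghavi and Ho removed this cost with second-order information when the population loss is convex and homogeneous. We determine what is needed without these assumptions and in growing dimension $d$. Let $\alpha$ be the order of the singularity, in the sense that the population loss has the Łojasiewicz exponent of $\|\theta\|^{\alpha+2}$, and let $k=\lceil\alpha/2\rceil$. Derivatives up to order $k$ and $O(d^k\log(nd))$ bits of memory suffice to reach the radius in one pass. Our main result is a matching lower bound. For every $\eta>0$, there is a well-specified polynomial regression model on which every algorithm with $d^{k-\eta}$ bits needs polynomially many passes, although gradient descent reaches the radius from every initialization. The bound uses no oracle model and no hardness conjecture. Thus memory of the size of a gradient removes the polynomial slowdown exactly when $\alpha\le2$, and memory of the size of a Hessian does so exactly when $\alpha\le4$. We illustrate the upper bound on inhomogeneous generalized linear models and Gaussian mixtures.

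## 1 Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. from $P_{\theta^*}$, where $\theta^*$ lies in a compact convex set $\Theta\subset\mathbb R^d$. For a loss $\ell$, the centered *sample loss* and *population loss* are
$$
f_n(\theta)=\frac1n\sum_{i=1}^n\big[\ell(\theta;Z_i)-\ell(\theta^*;Z_i)\big],\qquad f(\theta)=\mathbb E f_n(\theta).
$$
When $\nabla^2f(\theta^*)$ is degenerate, fixed step-size gradient descent (GD) on $f_n$ takes polynomially many iterations to reach its final statistical radius [2]. Each iteration is a pass over the data.

Ren, Zhuo, Sanghavi and Ho [1] sought to restore linear complexity with second-order information. Their method, NormGD, divides the step size by the largest eigenvalue of the Hessian. It needs $O(\log n)$ iterations when all eigenvalues of $\nabla^2f(\theta)$ have the same order $\|\theta-\theta^*\|^\alpha$. They left the inhomogeneous case open.

In the homogeneous case, first-order methods achieve the same iteration count [3, 4]. So it also remained unclear whether higher-order information is ever necessary, and whether second order is always enough.

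**Contribution.** We replace homogeneity and convexity by a Łojasiewicz inequality of order $\alpha$. If $K$ denotes the statistical complexity of the model, the final statistical radius is
$$
r_n=(K/n)^{1/(\alpha+2)}.
$$
With $K\approx d$, this is the radius in both examples of [1]. Put $k=\lceil\alpha/2\rceil$.

1. **Upper bound.** One pass, derivatives up to order $k$, and $O(d^k\log(nd))$ bits suffice to reach $O(r_n)$. For a known, well-specified model, this requires no assumption on the stationary points of the sample loss. If the sample loss inherits the Łojasiewicz inequality, a normalized gradient method achieves it with $O(n)$ per-sample derivative evaluations (Theorem 1).

2. **Lower bound.** On some model satisfying all of these assumptions, every algorithm with $d^{k-\eta}$ bits and $n^c$ passes misses $r_n$ by a factor $n^c$ (Theorem 2). This is the main result.

3. **Examples.** We obtain one-pass estimators for inhomogeneous versions of the two models in [1].

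Together, the theorems identify the worst-case memory needed to avoid polynomially many passes, up to factors $n^{o(1)}$ and an arbitrarily small power of $d$.

| Order of singularity | Necessary and sufficient memory |
|---|---|
| $0<\alpha\le2$ | $d$ (a gradient) |
| $2<\alpha\le4$ | $d^2$ (a Hessian) |
| $2k-2<\alpha\le2k$ | $d^k$ (a $k$-th derivative) |

**Related works.** Davis, Drusvyatskiy and Jiang [5] proved local nearly linear convergence of adaptive GD under fourth-order growth; see also [6]. For regular models, one pass is known to match empirical risk minimization [7].

Our efficient algorithm adapts known tools: recursive gradient estimates with normalized steps [8, 9], their use under Łojasiewicz inequalities [10], and higher-order Taylor estimators [11]. Wu et al. [12] give matching bounds for higher-order finite-sum optimization. Their lower bounds restrict access to the loss, whereas our algorithms know the model and see the raw samples.

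Memory lower bounds are known for sparse estimation [13, 14], for other high-dimensional statistical problems [15, 16], and for convex optimization [17, 18]. The closest is due to Dudeja and Hsu [15]. For asymmetric order-$k$ tensor PCA, they show that the product of samples, passes and memory must be about $d^k$. That problem has a hard optimization landscape, and the memory bound weakens as the sample size grows. We need a lower bound on a landscape where GD succeeds globally, with $n$ much larger than $d^k$.

Our hard model encodes a noisy form of pointer chasing, in the spirit of [19, 20]. We analyze it with the density-restoring partitions of Göös, Pitassi and Watson [21], which Mao, Yang and Zhang [22] applied to classical pointer chasing. Our conversion of bits into Gaussian observations follows an idea of Ma and Wu [23].

**Organization.** Section 2 presents the general theory, Section 3 the examples, and Section 4 concludes. Appendices A, B and C prove the upper bounds, the lower bound and the examples.

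**Notation.** Throughout, $\alpha>0$, $q=\alpha+2$ and $k=\lceil\alpha/2\rceil$, so that
$$
2k<q\le2k+2. \tag{1}
$$
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear form. We write $[n]=\{1,\dots,n\}$ and $\mathbb B(\theta,h)=\{\theta'\in\Theta:\|\theta'-\theta\|\le h\}$. The *slope* of $F:\Theta\to\mathbb R$ is
$$
|\partial F|(\theta)=\limsup_{\Theta\ni\theta'\to\theta}\frac{(F(\theta)-F(\theta'))_+}{\|\theta-\theta'\|}.
$$
For smooth $F$, it equals $\|\nabla F(\theta)\|$ at interior points. Positive constants $c,C$ may change between lines and never depend on $n$, $d$, $K$ or $\delta$.

## 2 General Theory of Higher-Order Information

An algorithm with *$P$ passes and $M$ bits* reads $Z_1,\dots,Z_n$ in order, $P$ times, and keeps an $M$-bit state between samples. Each update is an arbitrary function of the state, the current sample, the time and a free random seed. The output is a function of the final state and the seed.

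We assume $0\le f\le1$ on $\Theta$ and write $\Theta^*=\{f=0\}$. Fix $\mu\in(0,1]$ and $L,K\ge1$.

**(W.1) (Singularity of order at most $\alpha$)** On $\Theta$, we have $|\partial f|\ge\mu f^{1-1/q}$.

**(W.2) (Smoothness)** The loss is $C^{k+1}$ in $\theta$, and its derivatives commute with expectation. For $1\le j\le k+1$, $\theta\in\Theta$ and unit vectors $u_i$,
$$
\|\nabla^jf(\theta)\|\le L,\qquad \mathbb E\big\|\nabla^j\ell(\theta;Z)[u_1,\dots,u_{j-1}]\big\|^2\le K .
$$

**(W.3) (Stability)** For each batch size $m\in[\sqrt n,n]$, with probability at least $1-1/n$, everywhere on $\Theta$,
$$
|f_m-f|\le\sqrt{Kf/m}+K/m,\qquad \|\nabla^j(f_m-f)\|\le\sqrt{K/m}\quad\text{for } j\in\{2,k+1\}.
$$

The homogeneity assumption of [1] implies (W.1). By Łojasiewicz's inequality, every real-analytic $f$ satisfies the inequality in (W.1) near an interior minimizer, for some $\alpha$. Nonconvex losses, curved valleys and non-identifiable parameters are allowed. The first bound in (W.3) is the usual condition under which the empirical minimizer has excess risk $O(K/n)$.

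The upper bound needs *either one* of the next two conditions. The hard model satisfies both.

**(W.4) (Stability of the slope)** On the event in (W.3), $|\partial f_m|\ge\mu f^{1-1/q}$ wherever $f\ge K/m$.

**(W.4′) (Known model)** The loss is the negative log-likelihood of a known family $\{P_\vartheta\}_{\vartheta\in\Theta}$. For all $\theta,\vartheta\in\Theta$ and unit $u$, we have $\mathbb E_\vartheta\big(\nabla^{k+1}\ell(\theta;Z)[u,\dots,u]\big)^2\le L^2$.

### 2.1 One pass with derivatives of order $k$

The algorithm runs in epochs. An epoch starts at a point $\vartheta$ with $f(\vartheta)\le\varepsilon\le1$ and aims to halve $\varepsilon$. Set
$$
g=\frac{\mu\varepsilon^{1-1/q}}8,\qquad h=\frac g{8L},\qquad N=\Big\lceil\frac{4\varepsilon}{gh}\Big\rceil .
$$
Let $\mathcal T$ denote Taylor expansion of degree $k$ at $\vartheta$, and let $r(\theta;z)=\ell(\theta;z)-\mathcal T\ell(\theta;z)$.

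The epoch first reads $m$ samples and stores the nonconstant coefficients of $\mathcal Tf_m$. Starting from $\theta^0=\vartheta$ and $u^0=0$, it then takes $N$ steps:
$$
\begin{aligned}
v^t&=\nabla\mathcal Tf_m(\theta^t)+u^t,\qquad \theta^{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb B(\theta^t,h)}\langle v^t,\theta\rangle,\\
u^{t+1}&=u^t+\frac1b\sum_{Z}\big[\nabla r(\theta^{t+1};Z)-\nabla r(\theta^t;Z)\big].
\end{aligned}\tag{2}
$$
The sum runs over the next $b=\lfloor m/N\rfloor$ samples. Away from the boundary, the update is the normalized step $\theta^t-hv^t/\|v^t\|$.

In the next two lemmas, the first batch lies in the event of (W.3) and (W.4), and $\kappa=K/(m\varepsilon)$ is below a small constant.

**Lemma 1.** *If $\|v^t-\nabla f_m(\theta^t)\|\le g/8$ for all $t<N$, then $f(\theta^N)\le\varepsilon/2$.*

**Lemma 2.** *With conditional probability at least $1-C\kappa$, we have $\|v^t-\nabla f_m(\theta^t)\|\le g/16$ for all $t<N$.*

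**Theorem 1.** *Assume (W.1)–(W.3) and either (W.4) or (W.4′). For $\delta\in(0,1)$, there is a one-pass algorithm with $O(d^k\log(nd))$ bits that accesses each sample only through derivatives of order at most $k$. With probability at least $1-\delta-C(\log n)/n$, its output satisfies*
$$
f(\hat\theta)\le\frac{CK}{\delta n},\qquad \operatorname{dist}(\hat\theta,\Theta^*)\le C\Big(\frac K{\delta n}\Big)^{1/(\alpha+2)} .
$$
*Under (W.4), it uses $O(n)$ per-sample derivative evaluations, $O((n/K)^{\alpha/(\alpha+2)})$ normalized steps, and $O(nd^k)$ further arithmetic operations. The constants depend only on $\alpha,\mu,L$.*

Under (W.4′), the algorithm minimizes a model-based surrogate between batches. We make no running-time claim for that variant.

**Comparing to fixed step-size gradient descent.** GD reaches the same radius with linear memory and polynomially many passes.

**Proposition 1.** *Assume (W.1)–(W.4). With probability at least $1-1/n$, projected GD on $f_n$ with step size $1/(2L)$, started anywhere in $\Theta$, satisfies $f(\theta^t)\le CK/n$ and $\operatorname{dist}(\theta^t,\Theta^*)\le Cr_n$ for all $t\ge C(n/K)^{\alpha/(\alpha+2)}$.*

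### 2.2 A matching lower bound for all algorithms

On a ball of radius $r_n$, a monomial of degree $j$ in a regression function contributes about $r_n^{2j}$ to the risk. This exceeds the noise level $K/n=r_n^q$ exactly when $j\le k$. We therefore hide the parameter in monomials of degree $k$, arranged in a chain that GD can follow.

**The hard model.** Fix $\eta\in(0,1)$ and a small constant $c_0=c_0(\alpha,\eta)$. Put
$$
T=2\lfloor n^{c_0}\rfloor,\qquad w=T^{\lceil(k+7)/\eta\rceil},\qquad d=Tw,\qquad D=Tw^k,
$$
$$
\lambda=\sqrt T/n,\qquad s=\sqrt{D\lambda},\qquad R=(\lambda T)^{1/q}/T .
$$
Since $2k<q$, we can choose $c_0$ so that $D\le n^{1/8}$ and $D^3T^{2k}(\lambda T)^{1-2k/q}\le1$ for large $n$. It follows that
$$
R\le1,\qquad D\lambda T\le1,\qquad s\le R^k/D. \tag{3}
$$

Let $\mathcal X$ be the set of $x=(x_1,\dots,x_T)$ whose *layers* $x_t\in\mathbb R^w$ satisfy $x_t\ge0$ and $\|x_t\|_1\le1$. By convention, $x_t=e_1$ for $t\le0$. For $a=(t,i_1,\dots,i_k)\in\mathcal A=[T]\times[w]^k$, define
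$$
\varphi_a(x)=\prod_{j=1}^kx_{t-k+j}(i_j).
$$
We call $t$ the *level* of $a$.

Let $\sigma\in\mathbb R^d$ vanish on the first $T/2$ layers. On each later layer, let it equal $+1$ on the first $w/2$ coordinates and $-1$ on the rest. Set
$$
G=R\big(I+\sigma\sigma^\top/\|\sigma\|\big),\qquad\Theta=G\mathcal X .
$$
Under $P_\theta$, a sample is a pair $(A,Y)$ with
$$
A\sim\mathrm{Unif}(\mathcal A),\qquad Y=s\,\varphi_A(G^{-1}\theta)+\xi,\qquad\xi\sim\mathcal N(0,1), \tag{4}
$$
where $\xi$ is independent of $A$. The loss is half the squared residual, which is the negative log-likelihood up to a constant.

The true parameter is $\theta^*=Gx^*$, where $x_t^*=e_{v_t}$ for a path $v\in[w]^T$. We draw the path as follows. Choose a uniform sign $\chi$. Then choose the $v_t$ independently, uniformly on $[w]$ for $t\le T/2$, and uniformly on the half of $[w]$ where $\sigma=\chi$ for $t>T/2$. Exactly one index $a_t$ at each level has $\varphi_{a_t}(x^*)=1$, and all other features vanish. We call $\pi=\{a_1,\dots,a_T\}$ the *planted set*.

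**Lemma 3.** *For large $n$ and every path, model (4) satisfies (W.1)–(W.4) and (W.4′), with $\mu=1/(128k^5)$, $L=1$, $K=C_1T\log n$ and $\Theta^*=\{\theta^*\}$. Here $C_1$ depends only on $k$.*

The difficulty of this model comes from the following communication bound.

**Lemma 4.** *Suppose each of $H\le T$ players holds a vector $X_j\in\{\pm1\}^{\mathcal A}$. Given the path, all bits are independent, with mean $1/2$ on $\pi$ and mean $0$ elsewhere. In a fixed order, the players broadcast at most $T/(2k)$ messages in total, each of at most $w^k/T^6$ bits. Then any guess of $\chi$ from the messages is correct with probability at most $1/2+C/T$.*

**Theorem 2.** *For every $\alpha>0$ and $\eta\in(0,1)$, there is $c>0$ such that the following holds in model (4) for all large $n$. For every randomized algorithm with at most $d^{\lceil\alpha/2\rceil-\eta}$ bits and at most $n^c$ passes, some path satisfies*
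$$
\mathbb P_{\theta^*}\big(\|\hat\theta-\theta^*\|\ge n^c\,r_n\big)\ge1/3 .
$$

By Lemma 3, both Theorem 1 and Proposition 1 apply to this same model.

**Consequences for specific methods.** The dimension $d$ is a power of $n$, so Theorem 2 covers arithmetic with $n^{o(1)}$ bits per number. For $\alpha>2$, it applies to every method that stores $n^{o(1)}$ parameter-sized vectors. These include Polyak and exponential step sizes, limited-memory quasi-Newton methods, and NormGD with power iteration. For $\alpha>4$, it also applies to Newton and trust-region methods that store full Hessians.

**Scope.** Theorem 2 is a worst-case statement over a class with fixed $\alpha,\mu,L$. The hard model changes with $n$ and has $K\ll d$. Its Fisher information is polynomially small rather than exactly degenerate. The exponent $c$ is not optimized.

## 3 Examples

In this section, $\Theta$ contains $\theta^*$ and has diameter below a small constant independent of $d$. We assume $n\ge Cd^C$ and put $\epsilon_n=d\log n/(\delta n)$. Both corollaries concern the algorithm based on (2) and hold with probability at least $1-\delta-C(\log n)/n$.

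### 3.1 Generalized Linear Model (GLM)

We add a linear term to the model of [1]:
$$
Y=X^\top\beta+(X^\top\omega)^p+\xi,\qquad\theta=(\beta,\omega)\in\mathbb R^d .
$$
Here $(X,\xi)$ is standard Gaussian, $p\ge2$ is an integer, and the loss is half the squared residual. Let $\theta^*=(\beta^*,0)$, and let $\Theta$ be a product of convex sets for $\beta$ and $\omega$. The Hessian in $\beta$ is the identity, while the growth in $\omega$ has order $2p$. The model is therefore inhomogeneous.

**Corollary 1.** *Assumptions (W.1)–(W.4) hold with $\alpha=2p-2$ and $K=Cd\log n$. One pass with derivatives up to order $p-1$ gives $\|\hat\beta-\beta^*\|\le C\epsilon_n^{1/2}$ and $\|\hat\omega\|\le C\epsilon_n^{1/(2p)}$.*

### 3.2 Gaussian Mixture Models (GMM)

We fit $\sum_{j=1}^J\pi_j\mathcal N(\theta_j,I)$ by maximum likelihood to data from $\mathcal N(0,I)$. The number $J\ge2$ and the weights $\pi_j>0$ are arbitrary but fixed, and $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^d$. The mean $\sum_j\pi_j\theta_j$ is a fast direction, and the differences between components are slow directions.

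**Corollary 2.** *Assumptions (W.1)–(W.4) hold with $\alpha=2$ and $K=Cd\log n$. One pass with $O(n)$ per-sample gradients gives $\|\sum_j\pi_j\hat\theta_j\|\le C\epsilon_n^{1/2}$ and $\|\hat\theta\|\le C\epsilon_n^{1/4}$.*

## 4 Conclusion

For singularities of order $\alpha$, the memory exponent needed to reach the statistical radius in few passes is $\lceil\alpha/2\rceil$. At this exponent, one pass suffices. Below it, polynomially many passes can be necessary, even on landscapes where GD succeeds from every initialization.

Three questions remain open: the optimal number of passes below the threshold, the sharp exponent for the subclass with $K\asymp d$, and the effect of random access to the samples.

---

# Supplement

## A Proofs of the Upper Bounds

We use a standard consequence of the variational principle. If $F$ is continuous on $\Theta$ and $|\partial F|\ge g$ on $\{F>a\}$, then
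$$
\min_{\mathbb B(\theta,h)}F\le\max\{a,\,F(\theta)-gh\}. \tag{5}
$$
To see this, fix $0<g'<g$ and let $\theta'$ minimize $F+g'\|\cdot-\theta\|$ over $\mathbb B(\theta,h)$. If $\|\theta'-\theta\|<h$, then $|\partial F|(\theta')\le g'$, so $F(\theta')\le a$. Otherwise $F(\theta')\le F(\theta)-g'h$. Now let $g'\uparrow g$.

By (W.1), the slope of $f^{1/q}$ is at least $\mu/q$ outside $\Theta^*$. Hence (5) gives
$$
\operatorname{dist}(\theta,\Theta^*)\le(q/\mu)f(\theta)^{1/q}. \tag{6}
$$
It therefore suffices to prove the excess risk bounds.

### A.1 Proof of Lemma 1

Write $F=f_m$ and take $\kappa\le1/64$. By (W.2) and (W.3),
$$
|F-f|\le f/4+\varepsilon/32,\qquad\|\nabla^2F\|\le2L. \tag{7}
$$
Thus $F(\theta^0)\le2\varepsilon$. Moreover, $F>\varepsilon/4$ implies $f\ge\varepsilon/8$, and then $|\partial F|\ge g$ by (W.4).

Let $\theta^\circ$ minimize $F$ on $\mathbb B(\theta^t,h)$. The definition of $\theta^{t+1}$ gives
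$$
\langle\nabla F(\theta^t),\theta^{t+1}-\theta^\circ\rangle\le2h\|v^t-\nabla F(\theta^t)\|\le gh/4 .
$$
On this ball, the linearization of $F$ at $\theta^t$ has error at most $Lh^2=gh/8$. Together with (5), this yields
$$
F(\theta^{t+1})\le\max\{\varepsilon/4,\,F(\theta^t)-gh\}+gh/2. \tag{8}
$$
By induction, $F(\theta^t)\le\max\{\varepsilon/4+gh/2,\ 2\varepsilon-tgh/2\}$. Since $gh/2\le\varepsilon/32$, we obtain $F(\theta^N)\le9\varepsilon/32$. Then (7) gives $f(\theta^N)\le5\varepsilon/12$. ∎

### A.2 Proof of Lemma 2

We have $N\le C\varepsilon^{-1+2/q}\le C/\varepsilon\le m$ for small $\kappa$, so $b\ge m/(2N)$. All iterates lie in $\mathbb B(\vartheta,\rho)$, where $\rho=Nh\le C\varepsilon^{1/q}$.

On this ball, Taylor's formula with integral remainder and (W.2) give
$$
\mathbb E\|\nabla r(\theta';Z)-\nabla r(\theta;Z)\|^2\le K\rho^{2k-2}\|\theta'-\theta\|^2 .
$$
Each minibatch is fresh and $\nabla r(\vartheta;z)=0$. Hence $u^t-\nabla(f-\mathcal Tf)(\theta^t)$ is a martingale starting at zero. Its final second moment is at most
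$$
NK\rho^{2k-2}h^2/b\le2K\rho^{2k}/m .
$$
The error $v^t-\nabla f_m(\theta^t)$ is this martingale minus the gradient of the Taylor remainder of $f_m-f$. By (W.3), the latter has squared norm at most $K\rho^{2k}/m$.

Finally, the inequality $q\le2k+2$ gives
$$
K\rho^{2k}/m\le C\kappa\,\varepsilon^{1+2k/q}\le C\kappa\,\varepsilon^{2-2/q}\le C\kappa g^2 .
$$
The remainder term is thus at most $g/32$ for small $\kappa$. By Doob's inequality, the norm of the martingale ever exceeds $g/32$ with probability at most $C\kappa$. ∎

### A.3 Proof of Theorem 1

**Schedule.** Let $I=\lfloor\log_2(\delta n/(C_0K))\rfloor$ for a large constant $C_0$. If $I\le0$, any point of $\Theta$ works because $f\le1$. Otherwise, for $0\le i<I$, run epoch $i$ with
$$
\varepsilon_i=2^{-i},\qquad m_i=\lfloor n2^{(i-I)/2}/6\rfloor .
$$
These choices satisfy
$$
\sum_i2m_i\le n,\qquad m_i\ge\frac{\sqrt{C_0n}}{12},\qquad \kappa_i=\frac K{m_i\varepsilon_i}\le\frac{12\delta}{C_0}2^{-(I-i)/2}.
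$$
If every epoch succeeds, the output has $f\le2^{-I}\le2C_0K/(\delta n)$.

**Under (W.4).** By Lemmas 1 and 2, some epoch fails with probability at most $I/n+C\sum_i\kappa_i\le I/n+\delta$. The number of steps is at most $C\sum_i\varepsilon_i^{-1+2/q}\le C(n/K)^{\alpha/q}$. Each sample and each step needs $O(d^k)$ further operations.

**Under (W.4′).** Cauchy–Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give
$$
|\mathbb E_P\psi-\mathbb E_Q\psi|\le\sqrt{\mathrm{KL}(P\|Q)}\,\big(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(Q)}\big). \tag{9}
$$
Suppose $f(\vartheta)=\mathrm{KL}(P_{\theta^*}\|P_\vartheta)\le\varepsilon$. Read a batch of size $m$ with $\kappa=K/(m\varepsilon)$ small. Put $\kappa_0=\mu/(24L)$ and $\rho=\kappa_0\varepsilon^{1/q}$. Let $\theta^+$ minimize
$$
S(\theta)=\mathcal Tf_m(\theta)+\mathbb E_\vartheta\,r(\theta;Z)
$$
over $\mathbb B(\vartheta,\rho)$. This uses the data only through the stored Taylor coefficients.

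On the ball, $r(\theta;Z)$ has $L^2$ norm at most $L\rho^{k+1}$ under both $P_{\theta^*}$ and $P_\vartheta$. By (W.3), (9) and (1),
$$
|S-f_m|\le\big(\sqrt{K/m}+2L\sqrt\varepsilon\big)\rho^{k+1}\le3L\kappa_0^2\varepsilon=\mu\kappa_0\varepsilon/8 .
$$
By (W.1) and (5) with $a=\varepsilon/2$, the ball contains a point $\theta^\circ$ with $f(\theta^\circ)\le(1-\mu\kappa_0/2)\varepsilon$. Also, (W.3) gives $|f_m-f|\le\sqrt\kappa\,(f+2\varepsilon)$. Comparing $\theta^+$ with $\theta^\circ$, we find
$$
(1-\sqrt\kappa)f(\theta^+)\le(1-\mu\kappa_0/4+5\sqrt\kappa)\varepsilon .
$$
For small $\kappa$, this gives $f(\theta^+)\le(1-\mu\kappa_0/8)\varepsilon$.

A constant number of these updates halves $\varepsilon$. Divide the samples of epoch $i$ equally among them. For large $C_0$, every batch has size at least $\sqrt n$ and small enough $\kappa$. The failure probability is at most $CI/n$.

**Finite precision.** The state consists of $O(d^k)$ numbers. Every derivative is evaluated on a fresh sample at a point chosen beforehand. By (W.2), $K\le n$ and Markov's inequality, all evaluated entries are at most $(nd)^C$ in magnitude with probability $1-1/n$. The iterates stay within distance $C$ of the initial point.

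Store all sums and displacements as multiples of $(nd)^{-C'}$, and project each rounded iterate onto $\Theta$ when it is used. For large $C'$, steps have length at most $2h$, so the proof of Lemma 2 applies to the rounded iterates. Since $gh\ge c/n^2$, we can also ensure that rounding changes each $v^t$ and each $f_m(\theta^t)$ by at most $gh/32$. The gap between $g/16$ in Lemma 2 and $g/8$ in Lemma 1 absorbs these errors in (8). Under (W.4′), rounding changes $S$ and $f(\theta^+)$ by an arbitrarily small multiple of $\varepsilon$. ∎

### A.4 Proof of Proposition 1

Let $F=f_n$ and $64K/n\le\varepsilon\le1$. A projected gradient step minimizes the linearization of $F$ plus $L\|\cdot-\theta^t\|^2$. Hence
$$
F(\theta^{t+1})\le F(\theta')+2L\|\theta'-\theta^t\|^2\qquad\text{for every }\theta'\in\Theta .
$$
With (5), this implies (8). The proof of Lemma 1 then shows that, starting from $f\le\varepsilon$, all iterates after $C\varepsilon^{-\alpha/q}$ steps have $f\le\varepsilon/2$. Summing over dyadic $\varepsilon$ proves the claim. ∎

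## B Proof of the Lower Bound

### B.1 Proof of Lemma 3

Put $\Delta=\varphi(x)-\varphi(x^*)$ and $U(x)=\frac12\|\Delta\|^2$, so that $f(Gx)=\lambda U(x)$. Let
$$
z_t=x_t(v_t),\qquad y_t=1-z_t,\qquad y=\max_ty_t,
$$
with $v_t=1$ for $t\le0$. Level $t$ involves the window of layers $I_t=\{t-k+1,\dots,t\}$. Put $P_t=\prod_{l\in I_t}z_l$.

At level $t$, the planted entry of $\Delta$ equals $-(1-P_t)$. The other entries are nonnegative and sum to at most $1-P_t$. Since $y_t\le1-P_t\le\min\{1,ky\}$, we obtain
$$
\frac{y^2}2\le U\le T\min\{1,ky\}^2,\qquad\|\Delta\|_\infty\le ky,\qquad\|\Delta\|_1\le2\sqrt{2TU}. \tag{10}
$$
In particular, $f\le\lambda T\le1$ and $\Theta^*=\{\theta^*\}$.

**A descent direction at every point.** Suppose $y>0$. We construct a nonzero feasible direction $u$ with
$$
-\nabla U(x)[u]\ge\frac{y\|u\|_1}{32k^4}. \tag{11}
$$
Let $t$ be the first layer with $y_t\ge y/(2k)$. For each window $I$ containing $t$, set
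$$
A_I=\prod_{l\in I\setminus\{t\}}\|x_l\|^2,\qquad B_I=\prod_{l\in I\setminus\{t\}}z_l,\qquad E_I=A_I-B_I^2\in[0,1].
$$
This window contributes $U_I=\frac12(\|x_t\|^2A_I-2z_tB_I+1)$ to $U$. Let $E=\sum_{I\ni t}E_I\le k$. The choice of $t$ gives $B_{I_t}\ge1/2$.

Let $u'$ equal $e_{v_t}-x_t$ on layer $t$ and zero elsewhere. Then
$$
\nabla U_I[u']=(z_t-\|x_t\|^2)A_I-y_tB_I\le y_t\big[z_tE_I-B_I(1-z_tB_I)\big].
$$
Each term $B_I(1-z_tB_I)$ is nonnegative, and the term for $I_t$ is at least $y_t/2$. Therefore
$$
\nabla U[u']\le-y_t^2/2+y_tz_tE\le-y_t^2/4+kz_t^2E .
$$

Let $u''$ equal $z_le_{v_l}-x_l$ on layers with $0<|l-t|<k$, and zero elsewhere. This direction fixes every $z_l$ and shrinks the remaining coordinates of those layers. It therefore increases the contribution of no window.

Each monomial of $E_I$ is nonnegative and has degree at least two in the shrinking coordinates. Hence $\nabla E_I[u'']\le-2E_I$, which gives $\nabla U[u'']\le-z_t^2E$.

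For $u=u'+ku''$, we have $x+u/k\in\mathcal X$ and
$$
\nabla U[u]\le-\frac{y^2}{16k^2},\qquad\|u\|_1\le2y+2k(k-1)y\le2k^2y .
$$
This proves (11).

**Assumption (W.1).** The definitions of $G$ and $R$, together with (10), give
$$
\|Gu\|\le2R\|u\|_1,\qquad f^{1-1/q}\le(\lambda T)^{1-1/q}ky=k\lambda y/R. \tag{12}
$$
Thus (11) implies $|\partial f|\ge f^{1-1/q}/(64k^5)$.

**Assumptions (W.2) and (W.4′).** Each $\varphi_a(G^{-1}\theta)$ is a product of at most $k$ linear forms in $\theta$. These have norm at most $1/R$ and take values in $[0,1]$. By (3), the regression function and all its derivatives are bounded by $C/D$. Under every $P_\vartheta$, all derivatives of the loss are therefore bounded by $C(1+|\xi|)/D$. Both assumptions follow with $L=1$ for large $n$.

**Assumption (W.3).** In a batch of size $m\in[\sqrt n,n]$, let $N_a$ count the samples with index $a$, and let $\Xi_a$ be the sum of their noises. Put $\omega_a=DN_a/m$ and $\zeta_a=D\Xi_a/(ms)$. Then
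$$
f_m(Gx)=\lambda\sum_a\big(\tfrac12\omega_a\Delta_a^2-\zeta_a\Delta_a\big).
$$
Chernoff and Gaussian tail bounds show that, with probability at least $1-1/n$,
$$
\max_a|\omega_a-1|\le\tau:=C\sqrt{\frac{D\log n}m}=o(1),\qquad\max_a|\zeta_a|\le\zeta:=C\sqrt{\frac{\log n}{m\lambda}} .
$$
By (10) and $Df\le1$,
$$
|f_m-f|\le\tau f+2\lambda\zeta\sqrt{2TU}\le C\sqrt{Tf\log n/m}.
$$
Next, write
$$
f_m-f=\sum_a\Big[\Big(\frac{N_a}m-\frac1D\Big)\frac{(s\Delta_a)^2}2-\frac{\Xi_a}m\,s\Delta_a\Big].
$$
The random coefficients are at most $C\sqrt{\log n/m}$ in magnitude. The functions they multiply have $\theta$-derivatives bounded by $C/D$. Summing over the $D$ indices proves the derivative bounds.

**Assumption (W.4).** If $f\ge C_1T\log n/m$, then (10) gives $\zeta\le Cky/\sqrt{C_1}$. Each layer lies in at most $k$ windows, so $\|\nabla\varphi[u]\|_1\le k\|u\|_1$. For large $C_1$ and $n$, it follows that
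$$
\big|\nabla(f_m-f)[Gu]\big|\le\lambda(\tau ky+\zeta)\,k\|u\|_1\le\frac{\lambda y\|u\|_1}{64k^4}.
$$
Thus at least half of the descent in (11) survives in $f_m$. By (12), $|\partial f_m|\ge f^{1-1/q}/(128k^5)$. ∎

### B.2 Proof of Lemma 4

By averaging, we may assume that the protocol is deterministic. Put $W=w^k\ge T^8$, $M=W/T^6$ and $\gamma=T^{-3}$. Let $\mathsf P$ be the uniform law of all the bits, and let $\mathsf Q_\pi$ be their planted law. Then
$$
\frac{d\mathsf Q_\pi}{d\mathsf P}=\prod_{j\le H}\prod_{t\le T}\Big(1+\frac{X_{j,a_t}}2\Big)\le2^{HT}. \tag{13}
$$

**Step 1: dense sets.** Call $\Omega\subset\{\pm1\}^F$ *dense* if, for every $J\subset F$, each pattern on $J$ has probability at most $2^{-(1-\gamma)|J|}$ under the uniform law on $\Omega$. Define the *deficiency* $\operatorname{def}(\Omega)=|F|-\log_2|\Omega|\ge0$.

We partition any $\Omega$ greedily, as in [21]. In the part $\Omega_{\ge i}$ not yet removed, choose a maximal set $J$ on which some pattern has probability at least $2^{-(1-\gamma)|J|}$. The empty set always qualifies. Remove the set $\Omega_i$ of points with this pattern.

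By maximality, $\Omega_i$ is dense on $F\setminus J$. On those coordinates,
$$
\operatorname{def}(\Omega_i)\le\operatorname{def}(\Omega)-\gamma|J|+\log_2\big(|\Omega|/|\Omega_{\ge i}|\big). \tag{14}
$$

**Step 2: refining the transcript.** We maintain a partition of the inputs into *cells*. Each cell is a product of one set per player, and each player's set is dense on that player's *free* coordinates. Initially there is one cell and all coordinates are free. At message $r$, we split the speaker's set three times.

1. Split by the message.
2. Split by all free bits at levels at most $rk$, which then cease to be free.
3. Apply Step 1 to the remaining free coordinates. Let $J_r$ be the set that this fixes, which also ceases to be free.

All indices in $J_r$ have level greater than $rk$. The partitions do not depend on the path.

**Step 3: the sets $J_r$ are small.** Let $\nu=2HT$. Under $\mathsf P$, the speaker's input is uniform on its current set. Each of the following statements fails with conditional probability at most $2^{-\nu}$.

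- The first split raises the deficiency by at most $M+\nu$, since it has at most $2^M$ parts.
- The second split raises it by at most $\nu$, since revealing $i$ bits creates at most $2^i$ parts and removes $i$ coordinates.
- The last term of (14) is at most $\nu$.

The total deficiency starts at zero and stays nonnegative. When none of these statements fails, we therefore have
$$
\sum_r|J_r|\le S:=T^4(M+6T^2)\le7W/T^2 .
$$
By (13), the failure probability under any $\mathsf Q_\pi$ is at most $3T2^{-HT}\le C/T$.

**Step 4: the likelihood of a cell.** If $\Omega$ is dense and $J$ is a set of at most $T$ free coordinates, then
$$
\mathbb E_{X\sim\Omega}\prod_{a\in J}\Big(1+\frac{X_a}2\Big)\le2^{-(1-\gamma)|J|}\sum_{z\in\{\pm1\}^J}\prod_{a\in J}\Big(1+\frac{z_a}2\Big)=2^{\gamma|J|}.
$$
For a cell $\mathcal C$, the ratio $\mathsf Q_\pi(\mathcal C)/\mathsf P(\mathcal C)$ is the average of (13) over $\mathcal C$. Since $\mathcal C$ is a product, the free coordinates of all players contribute a factor of at most $2^{\gamma HT}\le2^{1/T}$.

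**Step 5: the sets $J_r$ miss the path.** Say that message $r$ *hits* if $J_r\cap\pi\ne\emptyset$. Fix $r$ and a cell $\mathcal C$ after message $r$.

Let $\tau_j$ be $k$ times the index of the latest message of player $j$, or zero if that player has not spoken. These numbers are deterministic. All bits of player $j$ up to level $\tau_j$ are constant on $\mathcal C$, so we can define
$$
\Lambda_\pi(\mathcal C)=\prod_j\ \prod_{t\le\min\{\tau_j,(r-1)k\}}\Big(1+\frac{X_{j,a_t}}2\Big).
$$
This depends on the path only through $v_1,\dots,v_{(r-1)k}$. It is the likelihood ratio of a fixed set of bits, so
$$
\sum_{\mathcal C}\mathsf P(\mathcal C)\Lambda_\pi(\mathcal C)=1\quad\text{for every }\pi. \tag{15}
$$

Suppose no earlier message hit, and let $V=|J_r\cap\pi|$. The only fixed planted bits absent from $\Lambda_\pi$ belong to the speaker. There are $k$ of them at levels in $((r-1)k,rk]$, and $V$ in $J_r$. By Step 4,
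$$
\mathsf Q_\pi(\mathcal C)\le2^{k+1+V}\,\mathsf P(\mathcal C)\Lambda_\pi(\mathcal C). \tag{16}
$$

Now fix a cell with $|J_r|\le S$. We average over the prior on the path, conditionally on $\chi$ and $v_1,\dots,v_{(r-1)k}$. An index $a_t$ with $t>rk$ depends only on later vertices. These are independent, and each is uniform on at least $w/2$ values. The probabilities $p_t=\mathbb P(a_t\in J_r)$ therefore sum to at most $2^kS/W$.

Levels in one residue class modulo $k$ have disjoint windows, so their indices are independent. Hölder's inequality over the $k$ classes gives
$$
\mathbb E\,2^V\le\prod_t(1+2^kp_t)^{1/k}\le\exp(4^kS/W).
$$
Consequently, $\mathbb E[2^V\mathbf 1_{V\ge1}]\le2(\mathbb E2^V-1)\le C/T^2$.

The factor $\Lambda_\pi(\mathcal C)$ is constant under this conditioning. By (15) and (16), the probability that the first hit occurs at message $r$, with $|J_r|\le S$, is thus at most $C/T^2$. Summing over $r$ and using Step 3, some message hits with probability at most $C/T$.

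**Step 6: without a hit, the sign stays hidden.** Let $\mathcal C$ be a final cell. Define $\Lambda'_\pi(\mathcal C)$ as in Step 5, but using all levels $t\le\tau_j$. It also satisfies (15). Since every $\tau_j\le T/2$, it is independent of $\chi$ under the prior.

If no message hits, Step 4 gives $\mathsf Q_\pi(\mathcal C)\le2^{1/T}\mathsf P(\mathcal C)\Lambda'_\pi(\mathcal C)$. The guess $\hat\chi$ is constant on $\mathcal C$. Hence
$$
\mathbb P(\hat\chi=\chi,\ \text{no hit})\le2^{1/T}\sum_{\mathcal C}\mathsf P(\mathcal C)\,\mathbb E\big[\Lambda'_\pi(\mathcal C)\mathbf 1_{\chi=\hat\chi(\mathcal C)}\big]=\frac{2^{1/T}}2 .
$$
Adding the probability of a hit completes the proof. ∎

### B.3 Proof of Theorem 2

**From bits to samples.** Divide the stream into $H=\lceil C_2\sqrt T\log n\rceil\le T$ consecutive blocks of nearly equal size, one per player. Draw the indices $A_1,\dots,A_n$ publicly. With probability $1-o(1)$, every index occurs at most $2n/(HD)$ times in every block. We condition on such a draw.

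Consider an index that occurs $N$ times in a block. Its responses have law $P=\mathcal N(0,I_N)$ if it is not planted, and law $Q=\mathcal N(s\mathbf 1,I_N)$ if it is. Let $\Lambda=dQ/dP$. Under either law, $\log\Lambda$ is Gaussian with mean $\pm Ns^2/2$ and variance
$$
Ns^2\le2\sqrt T/H\le2/(C_2\log n).
$$
For large $C_2$, the event $\mathcal E=\{|\Lambda-1|>1/4\}$ therefore satisfies $P(\mathcal E)+Q(\mathcal E)\le n^{-2}$.

Let $\psi$ be $(\Lambda-1)\mathbf 1_{\mathcal E^c}$ minus its mean under $P$. Then $|\psi|\le1/2$, so $(1\pm2\psi)P$ are probability laws. Player $j$ draws the responses for index $a$ from $(1+2X_{j,a}\psi)P$.

For an unplanted index, the resulting law is exactly $P$. For a planted index, it is $(1+\psi)P$. Its total variation distance from $Q$ is at most $\mathbb E_P[|\Lambda-1|\mathbf 1_{\mathcal E}]\le n^{-2}$. There are $HT\le n$ planted pairs $(j,a)$. For every path, the simulated stream is thus within total variation $o(1)$ of model (4).

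**From an algorithm to a protocol.** Each player generates its block once, runs the algorithm on it in every pass, and broadcasts the state. The choice of $w$ gives $d^{k-\eta}\le w^k/T^6$.

Take $c=c_0/(3q)$. Then $n^c$ passes produce at most $Hn^c\le T/(2k)$ messages for large $n$. By Lemma 4, the sign of $\langle\sigma,\hat\theta\rangle$ equals $\chi$ with probability at most $1/2+o(1)$.

**From the sign to the estimation error.** We have
$$
\big\langle\sigma/\|\sigma\|,\theta^*\big\rangle=\chi\,\frac{RT}2\Big(1+\frac1{\|\sigma\|}\Big).
$$
Whenever the sign of $\langle\sigma,\hat\theta\rangle$ differs from $\chi$, it follows that, for large $n$,
$$
\|\hat\theta-\theta^*\|\ge\frac{RT}2=\frac12\Big(\frac{\sqrt T}{C_1\log n}\Big)^{1/q}r_n\ge n^cr_n .
$$
This event has probability at least $1/2-o(1)$ under the prior. It therefore has probability at least $1/3$ for some path. ∎

## C Proofs for the Examples

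For a fixed $\nu\ge1$, write $\|V\|_*=\sup_{j\ge2}j^{-\nu}\|V\|_{L^j}$.

**Lemma 5.** *Suppose $\Theta$ has diameter at most one and $0\le f\le1$. Let $v$ be a 1-Lipschitz map with $\theta-v(\theta)\in\Theta$. Assume the following for all $\theta\in\Theta$, $1\le j\le k+2$ and unit vectors $u_i$.*

1. *$\langle\nabla f,v\rangle\ge cf$ and $\|v\|\le Cf^{1/q}$.*
2. *$\|\ell(\theta;Z)-\ell(\theta^*;Z)\|_*+\|\langle\nabla\ell(\theta;Z),v\rangle\|_*\le C\sqrt f$.*
3. *$\|\nabla^j\ell(\theta;Z)[u_1,\dots,u_j]\|_*\le C$ and $\mathbb E\sup_\theta\|\nabla^j\ell(\theta;Z)\|\le Cd^C$.*

*Then (W.1)–(W.4) hold with constant $\mu,L$ and $K=C'd\log n$, provided $n\ge C'd^{C'}$.*

*Proof.* Condition 1 gives (W.1), using the direction $-v$. Condition 3 gives (W.2), after summing over $d$ coordinates.

If $\|V\|_*\le B$ and $t\ge2$, Markov's inequality gives $\mathbb P(|V|>eBt^\nu)\le e^{-t}$. Truncate at this level and apply Bernstein's inequality. With probability at least $1-(m+2)e^{-t}$, the average of $m$ copies of $V$ differs from its mean by at most
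$$
CB\big(\sqrt{t/m}+t^{1+\nu}/m+e^{-t/2}\big).
$$
For $t=Cd\log n$ and $n\ge m\ge\sqrt n\ge t^{1+2\nu}$, the first term dominates.

Apply this bound on an $n^{-C}$-net of parameters and unit vectors, which has $n^{O(d)}$ points. By condition 3 and Markov's inequality, the relevant empirical functions are $n^{O(1)}$-Lipschitz with probability $1-1/(2n)$. A fine enough net therefore gives (W.3), together with
$$
|\langle\nabla(f_m-f),v\rangle|\le\sqrt{K_0f/m}+K_0/m,\qquad K_0=Cd\log n .
$$
Let $K$ be a large multiple of $K_0$. Then $f\ge K/m$ implies $\langle\nabla f_m,v\rangle\ge cf/2$, which gives (W.4). ∎

### C.1 Proof of Corollary 1

Put $\Delta=X^\top(\beta-\beta^*)+(X^\top\omega)^p$ and $v=(\beta-\beta^*,\omega/p)$. Since $\Theta$ is a product, $\theta-v\in\Theta$. Direct calculation gives
$$
\ell(\theta)-\ell(\theta^*)=\Delta^2/2-\xi\Delta,\qquad\langle\nabla\ell,v\rangle=\Delta^2-\xi\Delta,\qquad\langle\nabla f,v\rangle=\mathbb E\Delta^2=2f .
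$$
The Hermite component of degree $p$ shows that $2f\ge p!\,\|\omega\|^{2p}$. The triangle inequality then gives $\|\beta-\beta^*\|\le C\sqrt f$. This proves condition 1 with $q=2p$.

The random variables in conditions 2 and 3 are polynomials of degree at most $2p$ in $(X,\xi)$. Their $\|\cdot\|_*$ bounds follow from Gaussian hypercontractivity, with $\nu=p$. The derivatives are also uniformly bounded by $C(1+\|X\|+|\xi|)^{2p}$. Lemma 5, Theorem 1 and the two growth bounds give the corollary. ∎

### C.2 Proof of Corollary 2

The log-likelihood ratio is $u(X)=\Psi(z)$, where
$$
\Psi(z)=\log\sum_j\pi_je^{z_j},\qquad z_j=\theta_j^\top X-\|\theta_j\|^2/2 .
$$
All derivatives of $\Psi$ of positive order are bounded, which gives condition 3 with $\nu=2$.

Take $v=\theta$. Put $\bar\theta=\sum_j\pi_j\theta_j$ and $a=\|\bar\theta\|+\|\theta\|^2$. Let $\Pi$ be the projection onto the span of the $\theta_j$, which has dimension at most $J$. Expanding $\Psi$ and $\nabla\Psi$ at zero gives
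$$
|u|+|\langle\nabla_\theta u,\theta\rangle|\le Ca(1+\|\Pi X\|^2). \tag{17}
$$
We have $\mathbb Ee^u=1$, and every fixed moment of $e^u$ is bounded. Hence $f=\mathbb E[e^u-1-u]\le\mathbb E[u^2(1+e^u)]\le Ca^2$.

For the reverse bound, consider two test functions. The first is $\psi=e^\top X$, with $e$ a unit vector parallel to $\bar\theta$. The second is $\psi=(e^\top X)^2$, with $e$ parallel to the longest $\theta_j$. One of them satisfies $\mathbb E[(e^u-1)\psi]\ge ca$.

By (9), this gives $f\ge ca^2$, so (17) yields condition 2. By Cauchy–Schwarz and $|e^u-1|\le|u|(1+e^u)$, it also gives $\mathbb Eu^2\ge ca^2$.

Finally, differentiation shows that
$$
\langle\nabla_\theta u,\theta\rangle=X^\top\nabla_Xu-\operatorname{tr}\nabla_X^2u-\|\nabla_Xu\|^2 .
$$
Gaussian integration by parts gives $\langle\nabla f,\theta\rangle=\mathbb E\|\nabla_Xu\|^2$, an identity of Xu, Fazel and Du [24]. The Gaussian Poincaré inequality then yields, for $\Theta$ small enough,
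$$
\langle\nabla f,\theta\rangle\ge\mathbb Eu^2-f^2\ge ca^2-Ca^4\ge c'f .
$$
Since $\|\theta\|\le\sqrt a\le Cf^{1/4}$, condition 1 holds with $q=4$. Lemma 5, Theorem 1 and $a\le C\sqrt f$ complete the proof. ∎
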